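# The Genetic Cost of Cheap Exponential Policy Models for Embodied Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an agent with $N$ actuator states, each of which affects the world through $D\ge 2$ numbers. Ay constructed two exponential policy models that generate all its behaviours: one with $D$ feature vectors fitted to the body, and one with $2D+2$ feature vectors common to all bodies. I ask how many bits about the body must be inherited in order to manage with $k$ feature vectors. None are needed for $k\ge 2D$. For $k=D+m-1$ with $1\le m\le D$, the worst case needs at least $c_0(D^2/m)N\log N$ bits, with $c_0>0$ absolute, provided that the world has more than $D$ states and $N$ is large in terms of $D$. This order is attained if a fraction $1/N$ of the bodies in each cube of side $N^{-16D/m}$ may be left out. If no body may be left out, a gap of order $m$ remains.

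**Keywords:** sensorimotor loop, cheap design, embodied universal approximation, exponential family, convex polytope

## 1 Introduction

A brain receives its structure from two sources. Its architecture is inherited, and the parameters of that architecture are adjusted by learning. An architecture that anticipates the body leaves little to be learned, but it has to be described to the next generation. A design that is cheap in parameters may therefore be expensive in inherited information.

Ay [2] gave a formal setting in which both extremes appear. Suppose that the world kernel has dimension $d=D+1$, in the sense recalled below. His Proposition 2 generates all behaviours with $D$ feature vectors, which are read off from the kernel. His Corollary 4, based on a construction of Matúš and Ay [9], does so with $2D+2$ feature vectors that depend on the kernel only through $D$. In his conclusions, he observes that genetic transmission has limited capacity and calls for a balance between the complexity of a model and that of its policies. The same contrast appears in the work of Montúfar, Ghazi-Zahedi and Ay [11]. I know of no earlier quantitative statement of the trade-off.

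In this article, I bound the trade-off for exponential policy models when the number $N$ of actuator states is large in terms of $D$. The body-independent design can be shortened to $2D$ feature vectors for free. Saving one more costs at least $c_0DN\log N$ bits, as much as writing down the whole body with logarithmically many digits per entry. More generally, $D+m-1$ feature vectors cost at least $c_0(D^2/m)N\log N$ bits for $1\le m\le D$. This order is correct for bodies that are subject to a random perturbation of size $N^{-16D/m}$.

Geometrically, the question is how many $k$-polytopes are needed so that every labelled simplicial $D$-polytope has its boundary complex contained in one of theirs. For $k=D$, this amounts to counting polytopes. Goodman and Pollack [5] and Alon [1] bounded the logarithm of their number by order $D^2N\log N$. The best published lower bound that I know is $(D-2+o(1))N\log N$, due to Padrol, Philippe and Santos [12], and the case $m=1$ exceeds it for large $D$. In related work, Kalmanovich and Kontorovich [7] obtain the order $D^2N\log N$ for the VC-dimension of polytopes with $N$ vertices. My main concern is the range $D<k<2D$. There, one model can serve a very large number of combinatorial types, so counting types is not enough.

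Section 2 defines the genetic cost of a design. Section 3 translates embodied universal approximation into conditions on faces of polytopes. Section 4 presents the bounds, whose longer proofs are given in the Appendix.

## 2 A Formal Model of Inherited Design

### 2.1 Policy Models in the Sensorimotor Loop

We use the model of [2], with finite sets $\mathscr W,\mathscr S,\mathscr C,\mathscr A$ of world, sensor, controller and actuator states. The extrinsic mechanisms are the world kernel $\alpha(w,a;w')$ and the sensor $\beta(w;s)$. The intrinsic ones are the policy $\pi(c;a)$ and the controller update $\varphi(c,s;c')$. The *behaviour* is the law of the world process $w^1,w^2,\dots$ as a function of the initial state $(w^0,c^0)$.

A set of policies is an *embodied universal approximator* for a set $\Sigma$ of pairs $(\alpha,\beta)$ if, for each pair in $\Sigma$, restricting $\pi$ to the closure of that set loses no behaviour. The update $\varphi$ remains unrestricted. We write $\Sigma_\alpha$ for the set of pairs with first entry $\alpha$.

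Let $V_\alpha\subseteq\mathbb R^{\mathscr A}$ be the span of the functions $a\mapsto\alpha(w,a;w')$, and let $d_\alpha$ be its dimension. This space contains the constants. Throughout,
$$N=|\mathscr A|,\qquad D\ge2,\qquad |\mathscr W|>D,$$
and we study the kernels with $d_\alpha\le D+1$. Logarithms have base 2, and $[n]=\{1,\dots,n\}$. The phrase "$N$ is large" means that $N$ exceeds a threshold depending only on $D$.

A *feature map* $F:\mathscr A\to\mathbb R^k$ is a list of $k$ feature vectors. It defines the exponential family $\mathcal E_F$ of distributions proportional to $\exp\langle\theta,F(a)\rangle$, and the policy model $\mathcal M_F$ given by
$$\pi_\theta(c;a)=\frac{\exp\langle\theta(c),F(a)\rangle}{\sum_{a'}\exp\langle\theta(c),F(a')\rangle},\qquad \theta(c)\in\mathbb R^k. \tag{1}$$
The models of Propositions 2, 3 and 5 of [2] all have this form.

### 2.2 From World Kernels to Point Configurations

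A *body* is a map $v:\mathscr A\to[-1,1]^D$. The bodies form a cube of dimension $DN$, in which we measure distance by the maximum norm.

Every $\alpha$ with $d_\alpha\le D+1$ satisfies
$$V_\alpha=\operatorname{span}\{1,v_1,\dots,v_D\} \tag{2}$$
for some body $v$. Conversely, every body arises in this way. Fix distinct world states $w_0,\dots,w_D$, put $\alpha(w,a;w_i)=(1+v_i(a))/(2D)$ for $i\in[D]$, and give the remaining probability to $w_0$.

**Definition 1.** A feature map $F$ *serves* a body $v$ if every point of $\operatorname{conv}v(\mathscr A)$ is the expectation of $v$ under some distribution in $\overline{\mathcal E_F}$. The *genetic cost* $I_k(\mathcal B)$ of a set $\mathcal B$ of bodies is the logarithm of the least number of feature maps into $\mathbb R^k$ such that each body in $\mathcal B$ is served by one of them. For the set of all bodies we write $I_k$.

Thus a genome is an index into a library of architectures. Neither the complexity of the library nor the computation of the index is restricted. Clearly $I_k(\mathcal B)$ is non-increasing in $k$.

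**Proposition 2.** *Under (2), $\mathcal M_F$ is an embodied universal approximator for $\Sigma_\alpha$ if and only if $F$ serves $v$.*

*Proof.* The policy enters the behaviour only through the sums $\sum_a\pi(c;a)\alpha(w,a;w')$. Conversely, the behaviour determines these sums, because they form the law of $w^1$ given $(w^0,c^0)=(w,c)$. By (2), knowing the sums is equivalent to knowing the expectation of $v$ under each $\pi(c;\cdot)$. Finally, $\overline{\mathcal M_F}$ consists of the policies whose rows all lie in $\overline{\mathcal E_F}$. $\square$

## 3 Geometric Constraints on Feature Vectors

We use two known facts. First, taking the expectation of $F$ is a homeomorphism from $\overline{\mathcal E_F}$ onto $\operatorname{conv}F(\mathscr A)$ (see [10, Section 2]). In particular, every body serves itself.

For the second fact, call $\lambda\in\mathbb R^{\mathscr A}$ an *affine dependence* of $F$ if $\sum_a\lambda(a)=0$ and $\sum_a\lambda(a)F(a)=0$.

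**Lemma 3** (Montúfar [10, Lemma 7])**.** *For non-empty $S\subseteq\mathscr A$, the following are equivalent.*

*(a) Every distribution supported in $S$ belongs to $\overline{\mathcal E_F}$.*

*(b) The points $F(a)$, $a\in S$, are affinely independent, and some affine function vanishes at them and is positive at $F(a)$ for all $a\notin S$.*

*(c) No affine dependence $\lambda\ne0$ of $F$ satisfies $\{a:\lambda(a)>0\}\subseteq S$.*

Following [10], we call such a set an *S-set* of $F$. The notion also applies to bodies, regarded as feature maps.

Assume $N>D$. A body is *generic* if any $D+1$ of its $N$ points are affinely independent. Its convex hull is then a simplicial polytope, and we identify each facet with a $D$-element subset of $\mathscr A$. Generic bodies are dense.

**Lemma 4.**

*(i) If $F$ serves $v$, then every S-set of $v$ is an S-set of $F$.*

*(ii) A generic body is served by $F$ if and only if all its facets are S-sets of $F$.*

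*(iii) The bodies served by $F$ form a closed set.*

*Proof.* (i) Let $\mu$ be supported in an S-set of $v$, and let $\mu'\in\overline{\mathcal E_F}$ give $v$ the same expectation. Condition (c), applied to $v$ and $\mu-\mu'$, gives $\mu=\mu'$.

(ii) Necessity follows from (i). For sufficiency, let $P=\operatorname{conv}v(\mathscr A)$. Barycentric coordinates on the facets define a continuous map $\partial P\to\overline{\mathcal E_F}$. It extends continuously to $P$, since its target is homeomorphic to a convex set. Composing with the expectation of $v$ gives a map $P\to P$ that fixes $\partial P$ pointwise. This map is onto, since otherwise $P$ would retract onto its boundary.

(iii) Let $v^{(j)}\to v$, with each $v^{(j)}$ served by $F$. Given a distribution $\mu$, choose $\mu_j\in\overline{\mathcal E_F}$ that gives $v^{(j)}$ the same expectation as $\mu$ does. Any limit point of $(\mu_j)$ does the same for $v$. $\square$

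The next lemma is a linear form of the van Kampen–Flores theorem for joins of three-point sets (see [8]). Obstructions of this kind were applied to projections of polytopes by Rörig and Sanyal [13].

**Lemma 5.** *Let $A_1,\dots,A_D\subseteq\mathscr A$ be disjoint, where the first $m\ge1$ sets have three elements and the others have one. If every set consisting of one element from each $A_i$ is an S-set of $F:\mathscr A\to\mathbb R^k$, then $k\ge D+m$.*

*Proof.* The union has $D+2m$ elements. If $k<D+m$, the affine dependences supported on it form a space of dimension at least $m$. The median of $\lambda$ on a triple is an odd continuous function of $\lambda$. By the Borsuk–Ulam theorem, some $\lambda\ne0$ in this space has median zero on $A_1,\dots,A_{m-1}$. After a change of sign if necessary, its median on $A_m$ is non-positive. Then $\lambda$ has at most one positive entry in each $A_i$, contrary to (c). $\square$

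## 4 The Cost of Cheap Embodied Universal Approximation

### 4.1 The Two Extreme Designs

Take an injective $f:\mathscr A\to\mathbb R$ and $F=(f,f^2,\dots,f^{2D})$. As in [2, 9], the polynomial $\prod_{a\in S}(f-f(a))^2$ and the Vandermonde determinant show that every $D$-element set $S$ is an S-set. By Lemma 4, $F$ serves all bodies.

For the other extreme, recall that the *order type* of a map $F:\mathscr A\to\mathbb R^k$ whose image affinely spans $\mathbb R^k$ records the orientation of each $(k+1)$-tuple of points. It determines the sign patterns of the affine dependences, and hence the S-sets. By [1, 5], for fixed $k$ and sufficiently large $N$,
$$\text{the number of order types is at most }N^{k(k+1)N}. \tag{3}$$
By Lemma 4, a library containing one generic body of each generic order type serves all bodies. We have shown the following.

**Proposition 6.** *For large $N$, we have $I_k=0$ if $k\ge2D$, and $I_k\le D(D+1)N\log N$ if $k\ge D$.*

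### 4.2 A Lower Bound Between the Extremes

The main result says that, below $2D$ feature vectors, every architecture is highly specialised.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le m\le D$, let $k=D+m-1$ and $\rho=N^{-16D/m}$, and let $N$ be large. There is a finite non-empty family of bodies $(v_\kappa)_{\kappa\in\mathcal K}$ such that, for every $F:\mathscr A\to\mathbb R^k$,*
$$\frac{|\{\kappa: F\text{ serves some body within distance }\rho\text{ of }v_\kappa\}|}{|\mathcal K|}\le N^{-c_0D^2N/m}. \tag{4}$$
*Consequently, if every body is within distance $\rho$ of a member of $\mathcal B$, then*
$$I_k\ge I_k(\mathcal B)\ge c_0\,\frac{D^2}{m}\,N\log N .$$

The proof is given in the Appendix. Its idea is to split each vertex of a polytope into three nearby points, whose displacements store on the order of $D$ integers. The normal of a facet selects one of these integers and compares it with a test value. The outcome (smaller, equal or larger) decides which of the three points lies on the facet. A normal can carry on the order of $D\log N$ bits, so it can test $m$ vertices at once with on the order of $(D/m)\log N$ digits each. If $F$ serves too many bodies, then at some facet all $3^m$ outcomes occur, which Lemma 5 forbids.

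For bodies of limited precision, the cost is of the same order throughout the range $D\le k<2D$.

**Corollary 8.** *Let $\mathcal G$ consist of the bodies whose coordinates are multiples of $2^{-\lceil16\log N\rceil}$. For large $N$ and $D\le k<2D$,*
$$c_0DN\log N\le I_k(\mathcal G)\le\log|\mathcal G|\le17DN\log N .$$

*Proof.* For the lower bound, use Theorem 7 with $m=D$. For the upper bound, let each body serve itself. $\square$

For these bodies, saving a single feature vector costs as much, up to an absolute factor, as inheriting the entire body and saving $D$ of them.

A second consequence is that the factor two between the designs of [2] is already forced by a short list of bodies, whose length does not depend on $N$.

**Corollary 9.** *For $1\le m\le D$ and large $N$, there is a set of at most $4m/c_0+1$ bodies such that any feature map serving all of them has at least $D+m$ components. In particular, $4D/c_0+1$ bodies suffice to force $2D$ feature vectors.*

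*Proof.* Let $k=D+m-1$, and replace each $v_\kappa$ by a generic body within distance $\rho$. It suffices to exclude maps $F$ whose image affinely spans $\mathbb R^k$, since enlarging the span of the features enlarges $\mathcal E_F$. By Lemma 4 (ii), the order type of $F$ determines which generic bodies it serves. Draw $t=\lfloor4m/c_0\rfloor+1$ indices $\kappa$ independently and uniformly. By (3) and (4), the probability that some $F$ serves all $t$ bodies is at most $N^{4D^2N-tc_0D^2N/m}<1$. $\square$

### 4.3 From Spare Parameters to Shorter Genomes

The factor $1/m$ in Theorem 7 reflects an actual mechanism. Rounding a body destroys some of its facets, but spare feature vectors can repair them if only a few points lie close to each facet. This is the case after a small random perturbation of an arbitrary body, a viewpoint borrowed from smoothed analysis [14].

Call a measurable set of bodies *$\rho$-typical* if it fills at least a fraction $1-1/N$ of every axis-parallel cube of side $\rho$ within the cube of all bodies.

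**Theorem 10.** *Let $1\le m\le D$ and $k=D+m-1$, and let $N$ be large. For every $0<\rho\le1$, there is a $\rho$-typical set $\mathcal B$ with*
$$I_k(\mathcal B)\le4DN\log(1/\rho)+28\,\frac{D^2}{m}N\log N .$$
*In particular, for $\rho=N^{-16D/m}$,*
$$c_0\,\frac{D^2}{m}N\log N\;\le\;\min_{\mathcal B\ \rho\text{-typical}}I_k(\mathcal B)\;\le\;92\,\frac{D^2}{m}N\log N. \tag{5}$$

The proof is given in the Appendix. The bodies in $\mathcal B$ are served exactly, although the genome retains only finitely many of their digits.

## 5 Conclusions

I have quantified, for exponential policy models with many actuator states, the balance between inherited and adaptive structure that was raised in [2]. Without information about the body, the design can be reduced to $2D$ feature vectors and no further. At $2D-1$, the genetic cost jumps from zero to at least $c_0DN\log N$. For $n$ binary actuators and fixed $D$, this grows like $n2^n$, while only one parameter per controller state is saved. When genetic capacity is scarce, this is a strong argument for body-independent features.

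The order of the cost is determined for the finite-precision bodies of Corollary 8, for typical bodies at the scale in (5), and for all bodies when $m$ is bounded. For all bodies and general $m$, I have only shown
$$c_0\,\frac{D^2}{m}N\log N\le I_{D+m-1}\le D(D+1)N\log N .$$
Whether spare parameters also shorten the genome of arbitrarily degenerate bodies remains open. Models with hidden nodes, such as restricted Boltzmann machines, are not covered by these results.

## 6 Appendix

In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$, and $|\cdot|$ applied to a vector is the Euclidean norm.

### 6.1 A Counting Lemma

Let $Y$ be a set of $p$ *cells* and let $U\subseteq[R]^Y$. For $Z\subseteq Y$ and $y\in[R]^Z$, say that $U$ *shatters* $(Z,y)$ if the vectors $(\operatorname{sgn}(y_i-\kappa_i))_{i\in Z}$, $\kappa\in U$, exhaust $\{-1,0,1\}^Z$. The zero pattern shows that $y$ is then the restriction of a member of $U$.

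The following is a variant of the generalised Sauer lemmas of [3, 6], with the usual inductive proof.

**Lemma 11.** *$U$ shatters at least $2^{-p}|U|$ pairs. Hence, if every shattered pair has $|Z|\le\vartheta p$, then $|U|\le4^pR^{\vartheta p}$.*

*Proof.* The case $p=0$ is trivial. Otherwise fix $i\in Y$, and split $U$ into slices $U_1,\dots,U_R\subseteq[R]^{Y\setminus\{i\}}$ according to the value at $i$. Suppose a pair is shattered by exactly $s\ge1$ slices, with indices $j_1<\dots<j_s$. Then $U$ shatters this pair, and also its extensions by $y_i=j_2,\dots,j_{s-1}$. These are $\max(1,s-1)\ge s/2$ pairs. Summing over pairs and applying induction to the slices proves the first claim. For the second, there are at most $2^pR^{\vartheta p}$ pairs with $|Z|\le\vartheta p$. $\square$

### 6.2 Bodies Whose Facets Perform Comparisons

A *block* is specified by a dimension $n$ with $2\le n\le D$, a finite non-empty set of *labels* in $\mathbb Z^{n-1}$, and an integer $M\ge1$. It has the following combinatorial structure.

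- There is one *cap* for each label.
- Each cap consists of $4D$ numbered *bins*, and each bin consists of $M$ *sites*.
- Each site consists of two numbered *anchors*, except that for odd $n$ the sites in even-numbered bins have three.

A *selection* in a cap is the union of $\lfloor n/2\rfloor$ sites from distinct bins that has exactly $n$ anchors. We note:

$(*)$ If one site is prescribed in each bin of a cap and at most $D$ bins are discarded, then a selection can be formed from the remaining prescribed sites.

Indeed, at least $D$ bins of each parity remain.

Now take blocks whose dimensions add up to $D$ and which have at most $N/3$ anchors in total. Fix distinct actuator states $z^\sigma$, one for each anchor $z$ and each $\sigma\in\{-1,0,1\}$. A *query* $J$ is the union of one selection from each block, so $|J|=D$. Its *address* $x$ is the concatenation of the labels of the caps used.

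**Lemma 12.** *Let $B$ be sufficiently large in terms of $D$. Assume that $M\le B$ in each block and that all labels have norm at most $B/2$. For each anchor $z$, let $L_z$ be a linear form in the address, with integer coefficients of modulus at most $B$. Then there is a body $v$ such that, for every query $J$ with address $x$, the set*
$$J^L=\{z^{\operatorname{sgn}L_z(x)}:z\in J\}$$
*is an S-set of every body within distance $B^{-16}$ of $v$.*

*Proof.* **Step 1: one cap.** Consider a block of dimension $n$, and put $r=\lfloor n/2\rfloor$ and $s=B^{-3}$. Give the first two anchors of site $j$ in bin $b$ the parameters
$$\tau=b+\frac{2j-1}{4M}\qquad\text{and}\qquad\tau=b+\frac{2j}{4M}.$$
A third anchor receives the same parameter as the first. Let $\chi(z)=(\tau,\dots,\tau^{2r-1})$ with $\tau=\tau(z)$. For odd $n$, append a coordinate that is $1$ on third anchors and $0$ on the others. Then $\chi(z)\in\mathbb R^{n-1}$, and we place $z$ at
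$$q(z)=\bigl(s\chi(z),\,1-s^2\tau(z)^{2r}\bigr)\in\mathbb R^n .$$

For a selection $J$, let $h$ be the monic polynomial whose roots are the $2r$ parameters occurring in $J$. At an anchor of the cap outside $J$, each site of $J$ contributes to $h$ a factor of at least $(4M)^{-2}$. The factor is at least $1/4$ if the site lies in a different bin from that anchor. Hence $h(\tau(z))=\Omega(B^{-2})$ outside $J$.

Write $h(\tau(z))=\tau(z)^{2r}-\langle\xi,\chi(z)\rangle-\xi_0$, where $\xi$ and $\xi_0$ are $O(1)$. With $\nu_J=(s\xi,1)/(1-s^2\xi_0)$ we obtain
$$\langle\nu_J,q(z)\rangle=1-\frac{s^2h(\tau(z))}{1-s^2\xi_0}.$$
Therefore
$$\langle\nu_J,q(z)\rangle=1\ \ (z\in J),\qquad\langle\nu_J,q(z)\rangle\le1-\Omega(B^{-8})\ \ (z\notin J). \tag{6}$$

By Lagrange interpolation, every function $J\to[-1,1]$ has the form $\ell_0+\langle\ell,\chi(z)\rangle$ with coefficients $O(B)$. Indeed, each Lagrange denominator has one factor of modulus $1/(4M)$, and its other factors have modulus at least $1/2$. The appended coordinate takes care of the single third anchor, if there is one. On $J$, the same function equals $\langle\ell_0\nu_J+(\ell/s,0),\,q(z)\rangle$. Hence
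$$\text{the square matrix with rows }q(z),\ z\in J,\text{ has an inverse of norm }O(B^4). \tag{7}$$

**Step 2: all caps.** For a label $x$, let $\hat x=(x/B,\sqrt{1-|x|^2/B^2})$. Apply to the cap of $x$, and to its vectors $\nu_J$, an orthogonal map that takes the last basis vector to $\hat x$. All these points and vectors are then within $O(B^{-3})$ of $\hat x$. Distinct labels satisfy $\langle\hat x,\hat x'\rangle\le1-B^{-2}/2$, so (6) holds for all anchors of the block.

Place the blocks in complementary coordinate subspaces of $\mathbb R^D$. For a query $J$, let $\nu_J$ be the sum of the vectors of its selections. Then (6) and (7) hold for queries.

The concatenation of the vectors $\hat x$ contains the address, divided by $B$, among its coordinates. So for each anchor $z$ there is a vector $u_z$ of norm $O(B^2)$ such that
$$\langle\nu_J,u_z\rangle=L_z(x)+O(1/B)$$
for all queries $J$, where $x$ is the address of $J$.

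**Step 3: splitting the anchors.** With $\varepsilon=B^{-15}$, define
$$2v(z^\sigma)=(1-\varepsilon|\sigma|/2)\,q(z)+\varepsilon\sigma u_z,$$
and put $v=0$ on unused actuator states. This is a body. For $z\in J$,
$$\langle\nu_J,2v(z^\sigma)\rangle=1+\varepsilon\bigl(\sigma L_z(x)-|\sigma|/2+O(1/B)\bigr). \tag{8}$$
Since $L_z(x)$ is an integer, $\sigma L_z(x)-|\sigma|/2$ is maximal at $\sigma=\operatorname{sgn}L_z(x)$, with a gap of at least $1/2$.

Let $v'$ be within $B^{-16}$ of $v$. Then $2v'(z^\sigma)=q(z)+O(B^{-13})$. By (7), the vectors $2v'(a)$, $a\in J^L$, form a basis. Moreover, the vector $\nu'$ defined by $\langle\nu',2v'(a)\rangle=1$ for $a\in J^L$ satisfies $\nu'=\nu_J+O(B^{-9})$.

It remains to check that $\langle\nu',2v'(a')\rangle<1$ for $a'\notin J^L$. This is clear for unused states, and it follows from (6) for copies of anchors outside $J$. If $a'$ and $a\in J^L$ are different copies of the same anchor, then (8) gives
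$$\langle\nu',2v'(a)-2v'(a')\rangle\ge\varepsilon/2-O(B^{-16})-O(B^{-22})>0 .$$
Thus $J^L$ satisfies condition (b) of Lemma 3 for $v'$. $\square$

### 6.3 The Lower Bound

*Proof.* **(Theorem 7)** We distinguish three cases. In each, we construct the family, fix $F:\mathscr A\to\mathbb R^k$, and let $U\subseteq\mathcal K$ be the set counted in (4). We always apply Lemma 12 with $B^{-16}\ge\rho$. By Lemma 4 (i), the sets $J^L$ belonging to any $\kappa\in U$ are then S-sets of $F$.

**Case 1: $D\ge16m$.** Put
$$\ell=\Bigl\lfloor\frac D{16m}\Bigr\rfloor,\qquad T=D-1-4m-4m\ell,\qquad Q=\lfloor\sqrt N\rfloor,\qquad R=Q^\ell-1 .$$
Then $\ell\ge D/(32m)$ and $T\ge D/4$. We use the following blocks, whose dimensions add up to $D$.

- One *selector* block has dimension $T+1$, the unit vectors $e_1,\dots,e_T$ as labels, and $M=1$.
- For $i\in[2m]$ and $j\in[\ell]$, a *digit* block has dimension $2$, labels $x_{ij}\in\{0,\dots,Q-1\}$, and $M=1$.
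- For $i\in[2m]$, a *storage* block has dimension $2$, the single label $0$, and $M=\lfloor N/(64mD)\rfloor$.

There are at most $N/4+O(\sqrt N)\le N/3$ anchors. The cells are the pairs $(\zeta,t)$ of a storage site $\zeta$ and an index $t\in[T]$. Their number satisfies $p\ge TN/9\ge DN/36$.

Let $\mathcal K=[R]^Y$. For $\kappa\in\mathcal K$ and the first anchor $z$ of a site $\zeta$ in storage block $i$, put
$$L_z(x)=\sum_{j=1}^{\ell}Q^{j-1}x_{ij}-\kappa_{\zeta,t}\qquad\text{when the selector label is }e_t .$$
This is a linear form in the address. Put $L_z=0$ for all other anchors. Lemma 12 with $B=N^\ell$ yields $v_\kappa$.

Suppose that $U$ shatters a pair $(Z,y)$ with $|Z|\ge p/2$. For some $t$, at least half of the storage sites $\zeta$ have $(\zeta,t)\in Z$. The $2m$ storage blocks have equal size, so we can choose $m$ of them, with such a site $\zeta_i$ in each chosen block $i$.

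Form a query $J$ that contains these sites and has selector label $e_t$. Choose its digit labels so that $\sum_jQ^{j-1}x_{ij}$ equals $y_{\zeta_i,t}$ for the chosen $i$, and equals $0$ for the other $i$.

As $\kappa$ runs through $U$, the signs of $L_z(x)$ at the first anchors of the sites $\zeta_i$ take all $3^m$ patterns. At every other anchor of $J$, the sign is constantly $-1$ or constantly $0$. Lemma 5 gives $k\ge D+m$, a contradiction.

By Lemma 11, $|U|/|\mathcal K|\le(4R^{-1/2})^p\le R^{-p/4}$. Since $R\ge N^{\ell/3}\ge N^{D/(96m)}$ and $p\ge DN/36$, this proves (4).

**Case 2: $16\le D<16m$.** Here $D^2/m<16D$, so it suffices to prove $|U|/|\mathcal K|\le N^{-c_1DN}$ with $c_1>0$ absolute. We use only that $k<2D$. Every anchor of a query must now perform a comparison, so we let two blocks supply test values to each other.

Put
$$T=\lfloor D/2\rfloor-4\ge D/5,\qquad R=\bigl\lfloor(N/(72DT))^{1/6}\bigr\rfloor .$$
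Take two blocks, of dimensions $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$, both with $M=R^3$. Their labels are the vectors $(e_t,y)\in\mathbb Z^{T+3}$ with $t\in[T]$ and $y\in[R]^3$, padded with a zero if necessary. There are $8DTR^6$ sites, and hence at most $N/3$ anchors.

The cells are the triples $(\zeta,t,j)$ with $\zeta$ a site, $t\in[T]$ and $j\in[3]$. Their number is $p=24DT^2R^6\ge DN/20$. For $\kappa\in[R]^Y$, write $\kappa_{\zeta,t}=(\kappa_{\zeta,t,j})_{j\in[3]}$. Let $\mathcal K$ consist of those $\kappa$ for which, for each bin and each $t$, the map $\zeta\mapsto\kappa_{\zeta,t}$ is a bijection from the bin onto $[R]^3$. Then
$$|\mathcal K|=\bigl((R^3)!\bigr)^{p/(3R^3)}\ge(R^3/\mathrm e)^{p/3}\ge(R/2)^p .$$
For the $j$-th anchor $z$ of a site $\zeta$, put
$$L_z(x)=y_j-\kappa_{\zeta,t,j}\qquad\text{when the label in the other block is }(e_t,y).$$
Lemma 12 with $B=N$ yields $v_\kappa$. Different indices may give the same body, which does not affect the argument.

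Suppose that $U$ shatters a pair with $|Z|\ge23p/24$. This pair has the form $(Z,\kappa^*|_Z)$ with $\kappa^*\in U\subseteq\mathcal K$. Assign each cell $(\zeta,t,j)$ to a pair of caps, namely the cap containing $\zeta$ and the cap of the other block with label $(e_t,\kappa^*_{\zeta,t})$.

By the definition of $\mathcal K$, each pair of caps from different blocks receives exactly three cells from each of its $8D$ bins. These three cells belong to a single site, which we regard as prescribed. On average, at most $D$ of the $24D$ cells of a pair lie outside $Z$. Fix a pair for which this holds, and discard the bins that contribute such cells. By $(*)$, the remaining prescribed sites contain a selection in each of the two caps. Let $J$ be the resulting query and $x$ its address.

For each $z\in J$ we now have $L_z(x)=\kappa^*_{i(z)}-\kappa_{i(z)}$, where the cells $i(z)$ are distinct and lie in $Z$. So all $3^D$ sign patterns occur as $\kappa$ runs through $U$. Lemma 5 gives $k\ge2D$, a contradiction.

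By Lemma 11, $|U|/|\mathcal K|\le(8R^{-1/24})^p\le R^{-p/25}$. Since $R\ge N^{1/7}$ and $p\ge DN/20$, this proves (4).

**Case 3: $2\le D\le15$.** It suffices to prove $|U|/|\mathcal K|\le N^{-c_2N}$ with $c_2>0$ absolute. Put $t=\lfloor N/(36D)\rfloor$. Apply Lemma 12 to one block of dimension $D$ with labels $(i,0,\dots,0)$, $i\in[t]$, taking $M=1$, all $L_z=0$, and $B=N$. We obtain a body $v$ and disjoint $D$-element sets $S_1,\dots,S_t$ that are S-sets of every body within $N^{-16}$ of $v$.

Let $\mathcal K$ be the set of permutations of $\mathscr A$, and let $v_\kappa=v\circ\kappa^{-1}$. For $\kappa\in U$, all the sets $\kappa(S_i)$ are S-sets of $F$.

Since $k<2D$, Lemma 5 shows that the hypergraph of $D$-element S-sets of $F$ contains no complete $D$-partite hypergraph with classes of size three. By Erdős [4], such a hypergraph has $O(N^{D-3^{1-D}})$ edges.

For uniform $\kappa$, given $\kappa(S_1),\dots,\kappa(S_{i-1})$, the set $\kappa(S_i)$ is uniform among $\Omega(N^D)$ sets. For large $N$, it is therefore an edge with conditional probability at most $N^{-3^{-D}}$. Hence $|U|/|\mathcal K|\le N^{-3^{-D}t}$, which proves (4) because $D\le15$.

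Finally, suppose a library serves $\mathcal B$ and every body is within $\rho$ of a member of $\mathcal B$. The sets $U$ of the members of the library then cover $\mathcal K$. By (4), the library has at least $N^{c_0D^2N/m}$ members. $\square$

### 6.4 The Matching Construction

*Proof.* **(Theorem 10)** Put
$$s=\lceil m/2\rceil,\qquad\eta=\rho N^{-3D/s},\qquad\delta=\eta^2/N .$$
The library consists of all maps $\mathscr A\to(\delta\mathbb Z\cap[-1,1])^k$. The logarithm of its size is at most
$$kN\log(3/\delta)\le2DN\bigl(2\log(1/\rho)+14(D/m)\log N\bigr).$$
Let $\mathcal B$ be the closed set of bodies that it serves. We show that $\mathcal B$ is $\rho$-typical.

Draw $v$ uniformly from a cube of side $\rho$. Append to each $v(a)$ a further $m-1$ independent coordinates, uniform in $[0,\rho]$. This gives independent points $F_0(a)$, each uniform in a cube of side $\rho$ in $\mathbb R^k$. Consider two events.

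1. The body $v$ is generic, and for every $D$-element set $S$, fewer than $s$ states $a\notin S$ have $v(a)$ within Euclidean distance $\eta$ of the affine hull of $v(S)$.
2. For every $S'$ with $D\le|S'|\le D+s-1$ and every $a\in S'$, the point $F_0(a)$ has Euclidean distance at least $\eta$ from the affine hull of $F_0(S'\setminus\{a\})$.

A uniform point in a cube of side $\rho$ lies within $\eta$ of a given affine subspace of codimension at least $j$ with probability $O((\eta/\rho)^j)$. In the second event, the codimension is at least $k-(D+s-3)=m-s+2\ge s$. By the union bound, each event fails with probability
$$O\bigl(N^{D+s}(\eta/\rho)^s\bigr)=O(N^{-D}).$$
So both hold with probability at least $1-1/N$.

Assume that both hold, and round $F_0$ towards zero to a member $F$ of the library. Let $S$ be a facet of $v$. Let $h$ be the signed distance from its hyperplane, positive at the other points of the body. We regard $h$ as an affine function on $\mathbb R^k$ that ignores the appended coordinates. By the first event, the set $S'=\{a:h(F_0(a))\le\eta\}\supseteq S$ has at most $D+s-1$ elements.

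By the second event, the matrix with rows $(1,F_0(a))$, $a\in S'$, has a right inverse of norm $O(1/\eta)$. Since $\delta/\eta\le1/N$, the same holds with $F$ in place of $F_0$. In particular, the points $F(a)$, $a\in S$, are affinely independent. Moreover, there is an affine function $g$ with coefficients $O(\delta/\eta)$ such that
$$g(F(a))=h(F_0(a))-h(F(a))\qquad(a\in S').$$
Then $(h+g)(F(a))$ vanishes on $S$ and is positive on $S'\setminus S$. Outside $S'$, it is at least $\eta-O(\delta/\eta)=\eta(1-O(1/N))>0$.

So every facet of $v$ is an S-set of $F$, and $F$ serves $v$ by Lemma 4 (ii). This proves the first claim and the upper bound in (5). The lower bound in (5) follows from Theorem 7, because every body lies within distance $\rho$ of a member of any $\rho$-typical set. $\square$
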